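# Dual-relaxed inertial ADMM with a nonsmooth composite term: convergence under a primal error bound and an exact criterion for uniform parameters

Claude

*Autonomous unpublished manuscript*

**Abstract**

Liu, Wang and Dang proposed a dual-relaxed inertial alternating direction method of multipliers (DR-IADM) for minimizing $F(Ax)+G(y)+H(x,y)$ with smooth $F$ and $H$. We study the same iteration, with fixed parameters, when $F$ is a smooth function plus a closed convex function $P$, the matrix $A$ has any rank, and the objective is level-bounded. We assume a primal error bound, either globally or, for finite $P$ and a feasible start, only near KKT points. For suitable parameters the KKT residuals are then square summable. Under a relative interior condition and the Kurdyka–Łojasiewicz (KŁ) property, the whole sequence converges to a KKT point. We also prove a converse. Parameters that work for all weights $c>0$ and offsets $b$ in $cP(Ax+b)$, and all $H$ with a given smoothness constant, exist if and only if the proximal point of $cP(A\,\cdot+b)$ is uniformly Lipschitz in $b$. Otherwise every choice of parameters cycles on some such problem from some starting point.

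**Keywords:** ADMM; Dual relaxation; Error bound; Periodic orbit; Kurdyka–Łojasiewicz property

## 1 Introduction

We consider the problem

$$\min_{(x,y)\in\mathbb R^m\times\mathbb R^q}\ \Phi(x,y):=F(Ax)+G(y)+H(x,y),\qquad F=f+P. \tag{1.1}$$

Here $A\in\mathbb R^{p\times m}$, the functions $f$ and $H$ have Lipschitz gradients, $G$ is proper and lower semicontinuous (lsc), and $P$ is proper, lsc and convex. Every proper lsc weakly convex $F$ has this form. Methods of ADMM type introduce $z=Ax$ and work with

$$L_\beta(x,y,z,u)=F(z)+G(y)+H(x,y)+\langle u,Ax-z\rangle+\tfrac\beta2\|Ax-z\|^2 .$$

The multiplier step can increase $L_\beta$. Classical analyses control this increase by smoothness and a range condition [11]. For nonsmooth $F$ this amounts to surjectivity of $A$, as in Li and Pong [6], Boţ and Nguyen [4], and Boţ, Csetnek and Nguyen [3].

Liu, Wang and Dang [8] introduced DR-IADM for the case $P=0$. Their main result [8, Theorem 3.3] asserts finite length of the iterates under the KŁ property. It assumes that $L_\beta$ is bounded below and has a nonempty bounded sublevel set. Neither assumption can hold, because $L_\beta$ is affine in $u$.

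Several later or related works avoid surjectivity. Zhang and Luo [13] add an averaged proximal center for polyhedral constraints. Tao [10] lets a smoothing parameter tend to zero. Xie, Yang and Li [12] prove local convergence for polyhedral $P$ under a second-order condition.

The closest result is due to Lin, Yang, Chen and Ma [7]. For Lipschitz, weakly convex $F$, they prove convergence of classical ADMM with a large fixed penalty under *graph subtransversality*. In our notation, and without their additional constraint set, this condition requires

$$\operatorname{dist}\big((x,\mu),\{(x',\mu'):\mu'\in\partial P(Ax')\}\big)\le\kappa\|Ax-z\|\quad\text{for }\mu\in\partial P(z), \tag{1.2}$$

near every KKT point. They also show that a Hölder version of (1.2) is not enough. Condition (1.2) asks for Lipschitz behavior of the multiplier, and it already fails for $P(z)=\sum_i|z_i|^{3/2}$ (Example 4.2).

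Our contributions are the following.

(1) We replace (1.2) by a strictly weaker error bound on the primal proximal point alone. For level-bounded $\Phi$ and suitable fixed parameters, it makes the KKT residuals of DR-IADM square summable. With a relative interior condition and the KŁ property, it gives finite length (Theorems 3.1–3.3). For finite $P$ and a feasible start, the bound is needed only near KKT points.

(2) When the bound holds globally, the parameters are explicit, the start is arbitrary, and $P$ may take the value $+\infty$. The problem class of [8] satisfies this bound with constant zero.

(3) For every $P$ and $A$, we decide when parameters can be chosen independently of the weight and offset of $P$. This is possible exactly when a sensitivity constant $\kappa(P,A)$ is finite (Theorem 3.4). For example, it is possible for $P=\|\cdot\|^s$ with $s>1$ and every $A$. For the Euclidean norm itself it is possible only if $A$ is surjective or zero. We know of no earlier necessary and sufficient condition of this kind.

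Our theorems do not contain those of [7], which concern a different iteration, allow a prox-regular constraint on $x$, and need the KŁ property only for the objective. Unlike the parameter inequalities in [8], ours involve the smoothness constant of $H$.

The merit function below combines primal, dual and proximal values, as in [13]. It also contains the residual whose monotonicity for convex ADMM was shown by He and Yuan [5]. A residual-augmented Lyapunov function is used in [7] as well. The KŁ argument follows [2].

Section 2 introduces the error bound and the sensitivity constant. Section 3 proves convergence and the converse. Section 4 gives examples, and Section 5 concludes.

## 2 Notation and preliminaries

Norms are Euclidean, $\partial$ is the limiting subdifferential, and $P^*$ is the convex conjugate. We write $h=P\circ A$ and $\operatorname{prox}_h(w)=\arg\min_x\{h(x)+\frac12\|x-w\|^2\}$.

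The Moreau envelope $P_\sigma(\zeta)=\min_z\{P(z)+\frac1{2\sigma}\|z-\zeta\|^2\}$ is convex and has a $\sigma^{-1}$-Lipschitz gradient. It increases to $P$ as $\sigma\downarrow0$, and

$$\nabla P_\sigma(\zeta)\in\partial P\big(\zeta-\sigma\nabla P_\sigma(\zeta)\big). \tag{2.1}$$

**Definition 2.1** A point $(x,y,z,u)$ is a *KKT point* of (1.1) if

$$Ax=z,\quad u\in\partial F(z),\quad \nabla_xH(x,y)+A^Tu=0,\quad -\nabla_yH(x,y)\in\partial G(y).$$

**Definition 2.2** (Primal error bound) Let $h$ be proper. For triples $(x,z,\mu)$ with $\mu\in\partial P(z)$, consider the inequality

$$\|x-\operatorname{prox}_h(x+A^T\mu)\|\le\kappa\|Ax-z\|. \tag{2.2}$$

The bound holds *globally* if one $\kappa$ serves for all such triples. It holds *at a KKT point* $(x^*,y^*,z^*,u^*)$ if one $\kappa$ serves for all such triples near $(x^*,z^*,u^*-\nabla f(z^*))$.

**Definition 2.3** (Sensitivity constant) For $c>0$, $w\in\mathbb R^m$ and $b\in\mathcal D:=\operatorname{dom}P+\operatorname{range}A$, let

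$$X_c(w,b)=\arg\min_x\big\{cP(Ax+b)+\tfrac12\|x-w\|^2\big\}.$$

We denote by $\kappa(P,A)\in[0,\infty]$ the least $\kappa$ such that $\|X_c(w,b)-X_c(w,b')\|\le\kappa\|b-b'\|$ for all $c$, $w$ and all distinct $b,b'\in\mathcal D$.

**Lemma 2.1**

(i) *If $\kappa(P,A)<\infty$, then each function $cP(\cdot+b)$ with $c>0$ and $b\in\mathcal D$ satisfies (2.2) globally with $\kappa=\kappa(P,A)$.*

(ii) *If (1.2) holds near a KKT point, then (2.2) holds at that point.*

(iii) *If finite convex functions increase pointwise to $P$, then their minimizers in Definition 2.3 converge to $X_c(w,b)$.*

*Proof* (i) Let $\mu\in c\,\partial P(z+b)$ and put $b'=b+z-Ax\in\mathcal D$. Then $x=X_c(x+A^T\mu,b')$, while the proximal point in (2.2) is $X_c(x+A^T\mu,b)$.

(ii) The left side of (2.2) is Lipschitz in $(x,\mu)$ and vanishes when $\mu\in\partial P(Ax)$.

(iii) The approximate optimal values do not exceed the true optimal value. Hence the minimizers stay in a bounded sublevel set of the first approximate objective. At any cluster point, every approximate objective is at most the true optimal value. Taking the supremum shows that the cluster point is $X_c(w,b)$. ∎

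**Definition 2.4** ([1, 2]) A *desingularizing function* is a continuous concave $\varphi:[0,\eta)\to[0,\infty)$ with $\varphi(0)=0$ that is $C^1$ with $\varphi'>0$ on $(0,\eta)$. A proper lsc function $\Theta$ is a *KŁ function* if every $\xi^*\in\operatorname{dom}\partial\Theta$ admits such a $\varphi$ with

$$\varphi'\big(\Theta(\xi)-\Theta(\xi^*)\big)\operatorname{dist}(0,\partial\Theta(\xi))\ge1 \tag{2.3}$$

for all $\xi$ near $\xi^*$ satisfying $0<\Theta(\xi)-\Theta(\xi^*)<\eta$.

Proper lsc functions definable in an o-minimal structure, in particular semialgebraic ones, are KŁ functions [1].

**Lemma 2.2** ([2, Lemma 6]) *Let a KŁ function $\Theta$ be constant on a compact set $\Omega\subset\operatorname{dom}\partial\Theta$. Then a single pair $(\eta,\varphi)$ and a single neighborhood of $\Omega$ serve in (2.3) for all $\xi^*\in\Omega$.*

## 3 Algorithm and its convergence

For a sequence $(x^k)$ we write

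$$\Delta x^k=x^k-x^{k-1},\qquad \Delta^2x^k=\Delta x^k-\Delta x^{k-1},\qquad \bar x^k=x^k-\theta\Delta x^k,$$

$$\tilde x^k=2\tau(x^k-\bar x^{k-1})=2\tau(\Delta x^k+\theta\Delta x^{k-1}),$$

and likewise for other sequences.

**Algorithm 3.1** (DR-IADM [8]) Choose $\alpha,\beta,\tau>0$, $|\theta|<\frac12$, and points $(x^0,y^0,z^0)$ and $(x^1,y^1,z^1,u^1)$. For $k\ge1$ compute

$$y^{k+1}\in\arg\min_y\big\{G(y)+H(x^k,y)+\tau\|y-\bar y^k\|^2\big\}, \tag{3.1a}$$

$$z^{k+1}=\arg\min_z\big\{F(z)-\langle u^k,z\rangle+\tfrac\beta2\|Ax^k-z\|^2+\tau\|z-\bar z^k\|^2\big\}, \tag{3.1b}$$

$$x^{k+1}=\arg\min_x\big\{H(x,y^{k+1})+\langle u^k,Ax\rangle+\tfrac\beta2\|Ax-z^{k+1}\|^2+\tfrac\alpha2\|x-x^k\|^2+\tau\|x-\bar x^k\|^2\big\}, \tag{3.1c}$$

$$u^{k+1}=u^k+\beta(Ax^{k+1}-z^{k+1})-\tilde z^{k+1}. \tag{3.1d}$$

*Remark 3.1* In [8], $\theta$ is positive and the two initial triples coincide. We allow either sign of $\theta$ and distinct triples. The cycles in Theorem 3.4 start from distinct triples.

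**Assumption A**

(i) $P$ is proper, lsc and convex, and $G$ is proper and lsc.

(ii) $\nabla f$ is $l_f$-Lipschitz and $\nabla H$ is $l_H$-Lipschitz.

(iii) $\Phi$ is proper and has bounded sublevel sets. In particular, $\inf\Phi>-\infty$.

Put $\tau_0=(1-2|\theta|)\tau$. Our parameter condition involves an auxiliary number $\Gamma\ge1$:

$$\alpha\ge\beta\|A\|^2,\qquad \varepsilon:=\frac{3l_f+9\tau}{\beta}+\frac{1+3\tau+l_H}{\alpha}+\frac{l_H}{\sqrt{\alpha\tau_0}}\le\frac{10^{-5}}{\Gamma}. \tag{3.2}$$

If $\tau$, $\theta$, $\Gamma$ and the ratio $\alpha/\beta\ge\|A\|^2$ are fixed, then (3.2) holds for all large $\beta$. We have not optimized the numerical constants.

**Assumption B** One of the following holds.

(B1) The bound (2.2) holds globally, and (3.2) holds with $\Gamma=\max\{1,\kappa^2\alpha/\beta\}$. The start is arbitrary.

(B2) $P$ is finite everywhere, and (2.2) holds at every KKT point. The start satisfies $x^0=x^1$, $y^0=y^1\in\operatorname{dom}G$ and $z^0=z^1=Ax^1$. The start, $\tau$, $\theta$ and the ratio $\alpha/\beta\ge\|A\|^2$ are fixed, and $\beta$ is at least the finite threshold $\beta_0$ of Lemma 3.5.

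Under Assumption A and (3.2), the iteration is well defined. Subproblems (3.1b) and (3.1c) are strongly convex. For (3.1a), fix $x'\in\operatorname{dom}h$. Since $G+H(x',\cdot)$ is bounded below and $\nabla H$ is Lipschitz,

$$G(y)+H(x,y)\ge-K(1+\|y\|), \tag{3.3}$$

with $K$ uniform for $x$ in a bounded set. So (3.1a) is coercive.

Lemmas 3.1–3.4 use only Assumption A and (3.2). Define

$$\widehat H(x,y)=H(x,y)+f(Ax),\qquad M=\alpha I+\beta A^TA,\qquad r^k=Ax^k-z^k,$$

$$\mu^k=u^k-\beta A\Delta x^k-\nabla f(z^k),\qquad v^k=A^T\mu^k,$$

$$D_k^2=\alpha\|\Delta x^k\|^2+\beta\|r^k\|^2+\tau_0\|\Delta y^k\|^2,\qquad N_k=\max\{D_k,D_{k-1},D_{k-2}\}.$$

Then $\alpha I\preceq M\preceq2\alpha I$, and $\nabla_x\widehat H(\cdot,y)$ is $\varepsilon\alpha$-Lipschitz.

**Lemma 3.1** *For $k\ge2$ we have $\mu^k\in\partial P(z^k)$. For $k\ge3$,*

$$\nabla_x\widehat H(x^k,y^k)+v^k=-M\Delta x^k-a^k,\qquad\|a^k\|\le\varepsilon\sqrt\alpha\,N_k, \tag{3.4}$$

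$$\Delta\mu^k=\beta r^k-\beta A\Delta^2x^k-e^k,\qquad\|e^k\|\le\varepsilon\sqrt\beta\,N_k, \tag{3.5}$$

$$\|\Delta v^{k+1}+M\Delta^2x^{k+1}\|\le3\varepsilon\sqrt\alpha\max\{N_k,N_{k+1}\}. \tag{3.6}$$

*Proof* By (3.1d), the optimality conditions of (3.1b) and (3.1c) read

$$u^k-\beta A\Delta x^k\in\partial F(z^k),\qquad \nabla_xH(x^k,y^k)+A^T(u^k+\tilde z^k)+\alpha\Delta x^k+\tilde x^k=0. \tag{3.7}$$

The first says that $\mu^k\in\partial P(z^k)$. The second and (3.1d) give the identities in (3.4) and (3.5), with

$$a^k=A^T\big(\nabla f(z^k)-\nabla f(Ax^k)+\tilde z^k\big)+\tilde x^k,\qquad e^k=\nabla f(z^k)-\nabla f(z^{k-1})+\tilde z^k .$$

Since $\Delta z^j=A\Delta x^j-r^j+r^{j-1}$ and $\|A\|\le\sqrt{\alpha/\beta}$, we have $\sqrt\beta\|\Delta z^j\|\le3N_k$ for $j=k-1,k$. Hence $\sqrt\beta\|\tilde z^k\|\le9\tau N_k$. Also $\sqrt\alpha\|\tilde x^k\|\le3\tau N_k$. The bounds on $a^k$ and $e^k$ follow.

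Finally,

$$\|\nabla_x\widehat H(x^{k+1},y^{k+1})-\nabla_x\widehat H(x^k,y^k)\|\le(l_H+l_f\|A\|^2)\|\Delta x^{k+1}\|+l_H\|\Delta y^{k+1}\|\le\varepsilon\sqrt\alpha D_{k+1}.$$

Subtracting two consecutive instances of (3.4) gives (3.6). ∎

In the next two lemmas we fix $k\ge3$ and write $N=\max\{N_k,N_{k+1}\}$ and $\delta=\sqrt\alpha\|\Delta^2x^{k+1}\|$. Differences without an index are taken at $k+1$.

**Lemma 3.2** *The quantity $E_k=\frac12\langle M\Delta x^k,\Delta x^k\rangle+\frac\beta2\|r^k\|^2$ satisfies*

$$E_{k+1}-E_k\le-\tfrac12\delta^2+5\varepsilon N^2. \tag{3.8}$$

*Proof* Monotonicity of $\partial P$ gives

$$0\le\langle\Delta\mu,\Delta z\rangle=\langle\Delta v,\Delta x\rangle-\langle\Delta\mu,\Delta r\rangle.$$

Insert (3.5) and (3.6), and use $\sqrt\beta\|\Delta r\|\le2N$. This yields

$$\langle M\Delta^2x,\Delta x\rangle+\beta\langle r^{k+1},\Delta r\rangle-\beta\langle A\Delta^2x,\Delta r\rangle\le5\varepsilon N^2 .$$

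The left side equals $E_{k+1}-E_k+\frac12\delta^2+\frac\beta2\|A\Delta^2x-\Delta r\|^2$. ∎

We now define the merit function. Let $\rho=\alpha/(100\sqrt\Gamma)$. By (3.2), $1\le\varepsilon\alpha\le10^{-3}\rho$. Set

$$\Theta(x,y,\mu,w)=\widehat H(x,y)+G(y)+P^*(\mu)+2h(w)+\langle A^T\mu,x-2w\rangle+\rho\|x-w\|^2. \tag{3.9}$$

Let $w^k$ be the unique minimizer of $\Theta(x^k,y^k,\mu^k,\cdot)$, and put

$$d^k=x^k-w^k,\qquad \xi^k=(x^k,y^k,\mu^k,w^k),\qquad \psi_k=P^*(\mu^k)+h(w^k)-\langle v^k,w^k\rangle .$$

Then $v^k+\rho d^k\in\partial h(w^k)$, and $\psi_k\ge0$ by the Fenchel–Young inequality. Finally, let

$$V_k=\Theta(\xi^k)+\tau|\theta|\,\|\Delta y^k\|^2+1000\,\Gamma E_k+\tfrac18\big(3D_k^2+2D_{k-1}^2+D_{k-2}^2\big).$$

**Lemma 3.3** (Descent property) *For every $k\ge3$,*

$$V_k\ge\Phi(w^k,y^k)+\psi_k+\tfrac\rho4\|d^k\|^2+\tfrac1{10}N_k^2. \tag{3.10}$$

*If moreover*

$$\alpha\|d^k\|^2\le\Gamma N_k^2, \tag{3.11}$$

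*then $V_{k+1}\le V_k-\frac12D_{k+1}^2$.*

*Proof* The descent lemma for $\widehat H(\cdot,y^k)$ and (3.4) give

$$\Theta(\xi^k)\ge\Phi(w^k,y^k)+\psi_k+\big(\rho-\tfrac{\varepsilon\alpha}2\big)\|d^k\|^2-\langle M\Delta x^k+a^k,d^k\rangle .$$

Since $\|M\Delta x^k\|^2\le4\alpha E_k$, the last inner product is at most

$$\tfrac\rho2\|d^k\|^2+400\sqrt\Gamma E_k+100\sqrt\Gamma\varepsilon^2N_k^2.$$

Together with the definition of $V_k$, this proves (3.10).

For the descent, we use $\Theta(\xi^{k+1})\le\Theta(x^{k+1},y^{k+1},\mu^{k+1},w^k)$ and

$$P^*(\mu^{k+1})-P^*(\mu^k)\le\langle\Delta\mu,z^{k+1}\rangle=\langle\Delta v,x^{k+1}\rangle-\langle\Delta\mu,r^{k+1}\rangle .$$

They give $\Theta(\xi^{k+1})-\Theta(\xi^k)\le T_1+T_2+T_3+T_4$, where

$$\begin{aligned}
T_1&=G(y^{k+1})+H(x^k,y^{k+1})-G(y^k)-H(x^k,y^k),\\
T_2&=\widehat H(x^{k+1},y^{k+1})-\widehat H(x^k,y^{k+1})+\langle v^{k+1},\Delta x\rangle,\\
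T_3&=-\langle\Delta\mu,r^{k+1}\rangle,\\
T_4&=\langle\Delta v+\rho\Delta x,\ \Delta x+2d^k\rangle .
\end{aligned}$$

Comparing $y^{k+1}$ with $y^k$ in (3.1a), we get

$$T_1\le\tau\theta^2\|\Delta y^k\|^2-\tau\|\Delta y+\theta\Delta y^k\|^2\le-\tau_0\|\Delta y\|^2+\tau|\theta|\big(\|\Delta y^k\|^2-\|\Delta y\|^2\big).$$

The descent lemma with (3.4), and then (3.5), give

$$T_2\le-\alpha\|\Delta x\|^2+\tfrac32\varepsilon N^2,\qquad T_3\le-\beta\|r^{k+1}\|^2+\delta N+\varepsilon N^2 .$$

By (3.6) and (3.11),

$$T_4\le\Big(2\delta+3\varepsilon N+\frac N{100\sqrt\Gamma}\Big)\,3\sqrt\Gamma N .$$

Add these four bounds and $1000\,\Gamma$ times (3.8). The sum of the first three terms of $V_k$ changes by at most

$$-D_{k+1}^2+7\sqrt\Gamma\,\delta N-500\,\Gamma\delta^2+(0.03+5012\,\Gamma\varepsilon)N^2\le-D_{k+1}^2+\tfrac18N^2 .$$

Here we used $7\sqrt\Gamma\delta N\le500\,\Gamma\delta^2+0.0245N^2$ and (3.2). The last term of $V_k$ changes by $\frac18(3D_{k+1}^2-D_k^2-D_{k-1}^2-D_{k-2}^2)$. Since $N^2\le\sum_{j=k-2}^{k+1}D_j^2$, the claim follows. ∎

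**Lemma 3.4** *Consider a sequence of iterates with indices $k\ge3$. They may come from different runs, with the same $\tau,\theta$ and with $\beta$ bounded away from zero. Suppose that along this sequence $(x^k,y^k,z^k,\mu^k)\to(x^*,y^*,z^*,\mu^*)$ and $\sqrt\alpha N_k\to0$. Then $(x^*,y^*,z^*,\mu^*+\nabla f(z^*))$ is a KKT point, and $G(y^k)\to G(y^*)$.*

*Proof* Since $\alpha\ge1$, we have $r^k\to0$, $x^{k-1}\to x^*$ and $\bar y^{k-1}\to y^*$. The graph of $\partial P$ is closed, and the right side of the identity in (3.4) has norm at most $3\sqrt\alpha N_k$. This gives the first three KKT conditions.

Passing to the limit in the minimality of $y^k$ in (3.1a) gives

$$\limsup G(y^k)+H(x^*,y^*)\le G(y)+H(x^*,y)+\tau\|y-y^*\|^2\quad\text{for all }y.$$

By lower semicontinuity, $y^*$ minimizes the right side and $G(y^k)\to G(y^*)$. Fermat's rule gives the fourth condition. ∎

The error bound enters only through the next lemma.

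**Lemma 3.5** *Let Assumption A hold. Under (B1), inequality (3.11) holds for all $k\ge3$. In the setting of (B2), there are $\Gamma$ and $\beta_0$ such that, for every $\beta\ge\beta_0$, condition (3.2) holds and (3.11) holds for all $k\ge3$.*

*Proof* The points $w^k$ and $\operatorname{prox}_h(x^k+v^k)$ minimize $h-\langle v^k,\cdot\rangle+\frac t2\|\cdot-x^k\|^2$ for $t=\rho>1$ and $t=1$, respectively. Adding the two minimality inequalities shows that $w^k$ is at least as close to $x^k$ as the other point. Hence (2.2) at $(x^k,z^k,\mu^k)$ implies

$$\alpha\|d^k\|^2\le\kappa^2(\alpha/\beta)N_k^2. \tag{3.12}$$

This settles (B1). For (B2) we proceed in three steps.

*Step 1: the initial value.* Let $\beta\to\infty$. We claim that for $k\le3$,

$$\Delta x^k,\ \Delta z^k,\ r^k=O(1/\beta),\qquad u^k,\ y^k,\ G(y^k)=O(1).$$

This holds for $k=1$. Suppose that it holds up to $k$. Comparison with $y^1$ in (3.1a), together with (3.3), bounds $y^{k+1}$ and $G(y^{k+1})$. Subproblem (3.1b) is $(\beta-l_f)$-strongly convex and has a subgradient of size $O(1)$ at $z^k$. Thus $\Delta z^{k+1}=O(1/\beta)$. The same argument for (3.1c) at $x^k$ gives $\Delta x^{k+1}=O(1/\beta)$. The bounds on $r^{k+1}$ and $u^{k+1}$ follow.

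Consequently $\Theta(\xi^3)\le\Theta(x^3,y^3,\mu^3,x^3)=O(1)$ and $E_3=O(1/\beta)$. Since (3.2) forces $\Gamma\le\alpha$, there are $\beta_1\ge1$ and $\bar V$ such that $V_3\le\bar V$ whenever $\beta\ge\beta_1$ and (3.2) holds. Below we consider only such pairs $(\beta,\Gamma)$.

*Step 2: iterates with $V_k\le\bar V$.* By (3.10), the points $w^k,y^k,x^k,z^k$ then lie in a bounded set independent of $k$, $\beta$ and $\Gamma$. Since $P$ is finite, there is $\hat\mu\in\partial P(Aw^k)$ with $A^T\hat\mu=v^k+\rho d^k$, and both $\mu^k$ and $\hat\mu$ are uniformly bounded. Monotonicity gives $0\le\langle\hat\mu-\mu^k,r^k-Ad^k\rangle$. Therefore

$$\rho\|d^k\|^2\le K\|r^k\|, \tag{3.13}$$

with $K$ independent of $k$, $\beta$ and $\Gamma$.

There are also $\eta,\kappa>0$, independent of $k$, $\beta$ and $\Gamma$, such that every such iterate with $\sqrt\alpha N_k\le\eta$ satisfies (2.2) with this $\kappa$. Otherwise we could choose a convergent sequence of such iterates with $\sqrt\alpha N_k\to0$ that violate (2.2) with constants tending to infinity. By Lemma 3.4 its limit gives a KKT point, which contradicts (B2).

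*Step 3: the choice of $\Gamma$.* Let $V_k\le\bar V$. If $\sqrt\alpha N_k\le\eta$, then (3.12) holds. Otherwise (3.13) gives

$$\alpha\|d^k\|^2\le100\sqrt\Gamma\,K\frac{N_k}{\sqrt\beta}\le\frac{100K}{\eta}\sqrt{\Gamma\alpha/\beta}\;N_k^2 .$$

Take $\Gamma=\max\{1,\ \kappa^2\alpha/\beta,\ 10^4K^2\eta^{-2}\alpha/\beta\}$. Then choose $\beta_0\ge\beta_1$ so that (3.2) holds for $\beta\ge\beta_0$. Now $V_k\le\bar V$ implies (3.11), and hence $V_{k+1}\le\bar V$ by Lemma 3.3. Induction completes the proof. ∎

To bound the multipliers we use the condition

$$\operatorname{range}A\cap\operatorname{ri}(\operatorname{dom}P)\neq\emptyset, \tag{3.14}$$

which is automatic for finite $P$. With $\hat u^k=u^k-\beta A\Delta x^k\in\partial F(z^k)$, define the KKT residual

$$\operatorname{res}_k=\|r^k\|+\|\nabla_xH(x^k,y^k)+A^T\hat u^k\|+\operatorname{dist}\big(-\nabla_yH(x^k,y^k),\partial G(y^k)\big).$$

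**Theorem 3.1** (Boundedness) *Let Assumptions A and B hold. Then:*

(i) *The sequence $(V_k)_{k\ge3}$ decreases to a finite limit $V^*$, and $\sum_kD_k^2<\infty$.*

(ii) *The sequence $(x^k,y^k,z^k)$ is bounded, and $\sum_k\operatorname{res}_k^2<\infty$. In particular, $\min_{3\le j\le k}\operatorname{res}_j=o(k^{-1/2})$.*

(iii) *If (3.14) holds, then $(u^k)$ is bounded.*

*Proof* Part (i) follows from Lemmas 3.3 and 3.5. By (3.10), the sequences $(w^k,y^k)$, $d^k$, $r^k$ and $\psi_k$ are bounded, and hence so are $x^k$ and $z^k$. The optimality condition

$$-\nabla_yH(x^{k-1},y^k)-\tilde y^k\in\partial G(y^k) \tag{3.15}$$

and (3.7) give $\operatorname{res}_k=O(N_k)$. This proves (ii).

For (iii), note that $v^k$ is bounded by (3.4). Since $h$ is bounded below on bounded sets, $P^*(\mu^k)=\psi_k-h(w^k)+\langle v^k,w^k\rangle$ is bounded above.

Take $Ax'\in\operatorname{ri}(\operatorname{dom}P)$, and let $\mathcal L$ be the subspace parallel to the affine hull of $\operatorname{dom}P$. The function $P$ is bounded above on a ball of some radius $\eta>0$ about $Ax'$ in $Ax'+\mathcal L$. Writing $\Pi_{\mathcal L}$ for the orthogonal projection, we obtain

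$$P^*(\mu^k)\ge\langle v^k,x'\rangle+\eta\|\Pi_{\mathcal L}\mu^k\|-K .$$

Thus $\Pi_{\mathcal L}\mu^k$ and $A^T\mu^k$ are bounded. So the projection of $\mu^k$, and of $u^k$, onto $\mathcal N=\mathcal L+\operatorname{range}A$ is bounded.

For $k\ge2$ we have $r^k\in\mathcal N$. By (3.1d), the projection of $u^k+2\tau(z^k+\theta z^{k-1})$ onto $\mathcal N^\perp$ is therefore constant. Hence $u^k$ is bounded. ∎

**Lemma 3.6** *Under Assumptions A and B there is $K>0$ such that, for $k\ge3$,*

$$0\le V_k-\Theta(\xi^k)\le KN_k^2,\qquad \operatorname{dist}(0,\partial\Theta(\xi^k))\le KN_k .$$

*Proof* The first claim follows from the definition of $V_k$. The function $\Theta$ is a $C^1$ function plus a separable sum. By (3.4), (3.15) and $z^k\in\partial P^*(\mu^k)$, the set $\partial\Theta(\xi^k)$ contains

$$\big(2\rho d^k-M\Delta x^k-a^k,\ \ \nabla_yH(x^k,y^k)-\nabla_yH(x^{k-1},y^k)-\tilde y^k,\ \ 2Ad^k-r^k,\ \ 0\big).$$

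This vector is $O(N_k)$ by (3.11). ∎

**Theorem 3.2** (Subsequence convergence) *Let Assumptions A and B hold. Every cluster point of $(x^k,y^k,z^k,u^k)$ is a KKT point. If (3.14) holds, then the cluster set $\Omega$ of $(\xi^k)$ is nonempty and compact, and on $\Omega$ we have $\Theta=V^*$ and $0\in\partial\Theta$.*

*Proof* The first claim follows from Lemma 3.4, because $N_k\to0$. Under (3.14), the sequence $(\xi^k)$ is bounded.

Along a convergent subsequence, $G(y^k)$ converges to the value of $G$ at the limit, by Lemma 3.4. The same is true of $P^*(\mu^k)$ and $h(w^k)$, since these lsc convex functions have the bounded subgradients $z^k$ and $v^k+\rho d^k$. Now apply Lemma 3.6 and the closedness of the limiting subdifferential. ∎

**Theorem 3.3** (Strong convergence) *Let Assumptions A and B and condition (3.14) hold. Suppose that $\Theta$ is a KŁ function, as it is when $f,P,G,H$ are definable in one o-minimal structure. Then*

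$$\sum_k\big(\|\Delta x^k\|+\|\Delta y^k\|+\|\Delta z^k\|+\|\Delta u^k\|\big)<\infty,$$

*and $(x^k,y^k,z^k,u^k)$ converges to a KKT point.*

*Proof* Conjugation preserves definability, which justifies the statement about definable data. Put $t_k=V_k-V^*$. If some $t_k$ vanishes, then $D_j=0$ for all $j>k$, so $\sum_kD_k<\infty$.

Otherwise, take $\varphi$ from Lemma 2.2 for the set $\Omega$, take $K$ from Lemma 3.6, and let

$$\varphi_1(t)=2K\varphi(t/2)+\sqrt{8Kt}.$$

We claim that $\varphi_1'(t_k)N_k\ge1$ for large $k$. If $t_k\le2KN_k^2$, the square root term gives this. If not, then $t_k/2\le\Theta(\xi^k)-V^*\le t_k$. In that case (2.3) and concavity give $K\varphi'(t_k/2)N_k\ge1$.

Concavity of $\varphi_1$ and Lemma 3.3 now yield $D_{k+1}^2\le2N_k\big(\varphi_1(t_k)-\varphi_1(t_{k+1})\big)$. Hence

$$D_{k+1}\le\tfrac16(D_k+D_{k-1}+D_{k-2})+3\big(\varphi_1(t_k)-\varphi_1(t_{k+1})\big).$$

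Summation again gives $\sum_kD_k<\infty$.

Since $\Delta z^k=A\Delta x^k-\Delta r^k$ and $\Delta u^k=\beta r^k-\tilde z^k$, the sequence has finite length. Its limit is a KKT point by Theorem 3.2. ∎

We turn to the converse. It requires no structure of $P$ beyond closedness and convexity.

**Theorem 3.4** (Exact criterion for uniform parameters) *Let $P$ be proper, lsc and convex, and let $A$ be any matrix. The following are equivalent.*

(a) *$\kappa(P,A)<\infty$.*

(b) *For all $l_f,l_H\ge0$, $\tau>0$ and $|\theta|<\frac12$, there are $\alpha,\beta$ with the following property. Theorems 3.1–3.3 hold without Assumption B, from every start, for every problem that satisfies Assumption A with these constants and has convex part $cP(\cdot+b)$, where $c>0$ and $b\in\mathcal D$.*

(c) *There are $l_H>0$ and parameters $\alpha,\beta,\tau,\theta$ with the following property. No problem that satisfies Assumption A with this $l_H$ and has $F=cP(\cdot+b)$, where $c>0$ and $b\in\mathcal D$, admits a periodic run with nonconstant $x^k$.*

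*If (a) fails, the cycles can be produced with $G(y)=\|y\|^2$ and a semialgebraic $C^2$ function $H$ of $x$ alone, with all subproblems strongly convex.*

*Proof* Lemma 2.1(i) and (B1) show that (a) implies (b). Statement (b) implies (c), because it gives $\Delta x^k\to0$.

Now let $\kappa(P,A)=\infty$, and fix $l_H>0$ and arbitrary parameters. We construct a cycle. First we find a point where the linearization of $\partial P$ is very sensitive. Then we show that the linearized iteration has an undamped oscillation. Finally we turn this oscillation into an exact periodic run.

Fix a small $\lambda>0$. It is specified in Step 4 and depends only on $l_H$, $\alpha$ and a fixed cutoff function.

*Step 1: a sensitive linearization.* Let $0<g<1$. For some $c_1$ and $w$, the map $X_{c_1}(w,\cdot)$ is not $g^{-2}$-Lipschitz. By Lemma 2.1(iii), the same holds for the map $X$ obtained by replacing $P$ with $P_\sigma$, for some $\sigma>0$. This map is Lipschitz in $(w,b)$ and is determined by

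$$X-w+c_1A^T\nabla P_\sigma(AX+b)=0 .$$

The map $(w,b)\mapsto(X,AX+b)$ has the Lipschitz inverse

$$(x,\zeta)\mapsto\big(x+c_1A^T\nabla P_\sigma(\zeta),\ \zeta-Ax\big),$$

and this inverse sends null sets to null sets. By Rademacher's theorem, for almost every $(w,b)$ the map $X$ is differentiable and $Q=\nabla^2P_\sigma(AX+b)$ exists. At such points $Q$ is symmetric, $0\preceq Q\preceq\sigma^{-1}I$, and

$$D_bX=-(c_1^{-1}I+A^TQA)^{-1}A^TQ .$$

At one of these points $\|D_bX\|>g^{-2}$, since otherwise $X$ would be $g^{-2}$-Lipschitz in $b$. Let $\zeta^\circ$ be the value of $AX+b$ there. Transposing, we find a unit vector $x_0$ with

$$\|QAx_0\|>g^{-2}\|(c_1^{-1}I+A^TQA)x_0\|\ge g^{-2}\|A^TQAx_0\| .$$

Choose $c>0$ so that $c\|QAx_0\|=1/g$, and put

$$L=cQ,\qquad J=I-\sigma Q,\qquad\omega_0=\sigma/c,\qquad\mu_0=LAx_0,\qquad z_0=JAx_0 .$$

The matrices $J$ and $L$ are positive semidefinite, they commute, and $J+\omega_0L=I$. Moreover,

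$$\|\mu_0\|=1/g,\qquad\|A^T\mu_0\|\le g,\qquad\omega_0\|\mu_0\|^2\le\langle\mu_0,Ax_0\rangle\le g. \tag{3.16}$$

In particular, $\omega_0\le g^3$.

*Step 2: an undamped mode.* We work with complex vectors and take the inner product to be conjugate-linear in its first argument. For $0<\omega<2\pi$, the operations $\Delta$ and $\tilde{\ }$ multiply the sequence $e^{ik\omega}$ by

$$s=1-e^{-i\omega}\qquad\text{and}\qquad\tilde s=2\tau s(1+\theta e^{-i\omega}).$$

The matrix $B(\omega)=sL+(\beta+\tilde s)J$ is invertible. Indeed, each of its eigenvalues is a nonnegative number plus the product of $s$ and a number with positive real part. Since $\operatorname{Re}s>0$, that product does not lie in $(-\infty,0]$.

For $x\in\mathbb C^m$ put $t=\beta(1-s^2)B(\omega)^{-1}Ax$, $z=Jt$ and $\mu=Lt$. Then $\langle\mu,z\rangle\ge0$ and

$$s\mu+(\beta+\tilde s)z=\beta(1-s^2)Ax. \tag{3.17}$$

Define a matrix $R(\omega)$, smooth in $\omega$, by

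$$R(\omega)x=A^T\mu+\eta,\qquad\eta=(\alpha s+\tilde s)x+\beta sA^TAx+\tilde sA^Tz .$$

We claim that, for small $g$, there are $\omega\in[\omega_0,\sqrt g]$, a vector $x\ne0$ and a real symmetric matrix $S$ such that

$$(R(\omega)+S)x=0,\qquad\|S\|\le\lambda. \tag{3.18}$$

In this step $\omega\in[\omega_0,\sqrt g]$, and all constants depend only on $A$, $\lambda$ and the parameters. We have $s=i\omega+O(\omega^2)$ and $\tilde s=i\tau_1\omega+O(\omega^2)$, where $\tau_1=2\tau(1+\theta)>0$.

Pairing (3.17) with $z$ and taking real parts gives $\|z\|\le C\|x\|$. Hence $\|\eta\|\le C\omega\|x\|$. Pairing (3.17) with $\mu$ gives

$$\langle\mu,Ax\rangle=\langle\mu,z\rangle+\frac{i\omega}\beta\|\mu\|^2+O(\omega\mathcal E),\qquad\mathcal E:=\langle\mu,z\rangle+\frac\omega\beta\|\mu\|^2. \tag{3.19}$$

So the real and imaginary parts of $\langle\lambda x+R(\omega)x,x\rangle$ add up to at least $\frac12(\lambda\|x\|^2+\mathcal E)$ when $g$ is small. In particular, $\lambda I+R(\omega)$ is invertible.

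Let $e_0=\lambda x_0+A^T\mu_0$, which is a real vector. Take $x=(\lambda I+R(\omega))^{-1}e_0$ and put $d=x-x_0$. Then

$$\lambda d+A^T(\mu-\mu_0)=-\eta. \tag{3.20}$$

Pairing with $d$ gives

$$\lambda\|d\|^2+\langle\mu,Ax\rangle=\langle\mu,Ax_0\rangle+\langle A^T\mu_0-\eta,d\rangle .$$

By the Cauchy–Schwarz inequality for $L$ and by (3.16),

$$|\langle\mu,Ax_0\rangle|^2\le\langle Lt,t\rangle\langle\mu_0,Ax_0\rangle\le\big(\langle\mu,z\rangle+\omega_0\|\mu\|^2\big)g\le Cg\,\mathcal E .$$

Adding real and imaginary parts and using (3.19), we obtain

$$\lambda\|d\|^2+\mathcal E\le C\omega\mathcal E+C\sqrt{g\mathcal E}+C(g+\omega+\omega\|d\|)\|d\| .$$

For small $g$ it follows that

$$\|d\|^2+\mathcal E\le Cg. \tag{3.21}$$

Now $\langle e_0,x\rangle=\lambda\|x\|^2+\langle\mu,Ax\rangle+\langle\eta,x\rangle$. Also $\langle z,Ax\rangle=\|z\|^2+O(\omega)$ by (3.17) and (3.21). Hence

$$\frac{\operatorname{Im}\langle e_0,x\rangle}{\omega}=\frac{\|\mu\|^2}\beta-\big[(\alpha+\tau_1)\|x\|^2+\beta\|Ax\|^2+\tau_1\|z\|^2\big]+O(\sqrt g). \tag{3.22}$$

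For small $g$ the bracket lies between $\alpha/2$ and $C$. At $\omega=\sqrt g$, (3.21) gives $\|\mu\|^2\le C\sqrt g$, so (3.22) is negative.

At $\omega=\omega_0$, put $\nu=\mu-\mu_0$. From (3.17) and $z_0=Ax_0-\omega\mu_0$ we get

$$z-z_0=Ad-\omega\nu+O\big(\omega(1+\|\mu\|)\big).$$

We have $\langle\nu,z-z_0\rangle\ge0$ because $LJ\succeq0$. By (3.20), $\operatorname{Re}\langle\nu,Ad\rangle\le\|\eta\|^2/(4\lambda)\le C\omega^2$. Consequently

$$\|\nu\|^2\le C\omega+C\|\nu\|(1+\|\mu\|).$$

It follows that $1/g=\|\mu_0\|\le C(1+\|\mu\|)$. So (3.22) is positive at $\omega_0$ when $g$ is small.

By continuity, $\langle e_0,x\rangle$ is real at some intermediate $\omega$. There $\langle e_0,x\rangle=\lambda+O(\sqrt g)$, and $\|e_0\|^2=\lambda^2+O(g)$. Thus

$$S=\lambda I-\frac{e_0e_0^T}{\langle e_0,x\rangle}$$

satisfies (3.18). We now fix $g$ and all the objects constructed so far.

*Step 3: a rational frequency.* Choose $\omega'=2\pi j/n\in(0,\pi)$, with $j,n$ coprime and $n|\omega'-\omega|$ as small as required below. If $\omega/2\pi$ is rational, take $\omega'=\omega$. Otherwise use Dirichlet's approximation theorem. Put

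$$\vartheta_k=k\omega'+\frac\pi{2n},\qquad\hat x^k=\operatorname{Re}(e^{i\vartheta_k}x),\qquad\epsilon^k=\operatorname{Re}\big(e^{i\vartheta_k}(R(\omega')+S)x\big),$$

and let $\delta_k=\min\{\|\hat x^k-\hat x^l\|:l\not\equiv k \bmod n\}$. We show that, after a small change of $S$ and a rotation of $x$ if needed,

$$\|S\|\le2\lambda,\qquad\|\epsilon^k\|<\lambda\delta_k\quad\text{for all }k. \tag{3.23}$$

The constants in this step do not depend on $\omega'$.

If $\operatorname{Re}x$ and $\operatorname{Im}x$ are linearly independent, then $\delta_k\ge1/(Cn)$ and $\|\epsilon^k\|\le C|\omega'-\omega|$. This gives (3.23).

Otherwise, multiply $x$ by a unimodular scalar so that it is real. Add to $S$ a real symmetric matrix of norm $O(|\omega'-\omega|)$ so that $(R(\omega')+S)x$ becomes purely imaginary. Then

$$\|\epsilon^k\|\le C|\omega'-\omega|\,|\sin\vartheta_k|.$$

For $l\not\equiv k$, both numbers $|\sin\frac12(\vartheta_k\pm\vartheta_l)|$ are at least $1/n$, and the larger one is at least $\frac12|\sin\vartheta_k|$. Twice their product is $|\cos\vartheta_k-\cos\vartheta_l|$. Hence $\delta_k>0$ and $\delta_k\ge\|x\|\,|\sin\vartheta_k|/n$. This gives (3.23) again.

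*Step 4: an exact cycle.* Let $\mathcal Z$ be the space of $n$-periodic sequences in $\mathbb R^p$ with mean zero. For $\mathbf t=(t^k)\in\mathcal Z$ put

$$\mu^k=c\nabla P_\sigma(\zeta^\circ+t^k),\qquad\hat z^k=\zeta^\circ+t^k-\omega_0\mu^k .$$

By (2.1), $\mu^k\in c\,\partial P(\hat z^k)$. Let $b\in\operatorname{dom}P$ be the mean of $(\hat z^k)$ and set $z^k=\hat z^k-b$. Define $\Lambda:\mathcal Z\to\mathcal Z$ by

$$\Lambda(\mathbf t)^k=\Delta\mu^k+\beta z^k+\tilde z^k .$$

This map is continuous, vanishes at $0$ and is differentiable at $0$. Its derivative $\mathcal B$ acts on the $l$th Fourier mode as $B(2\pi l/n)$ for $1\le l<n$, so $\mathcal B$ is invertible.

For $\gamma>0$ let $x^k=\gamma\hat x^k$, and let $\mathbf f\in\mathcal Z$ be the sequence $\beta A(x^k-\Delta^2x^k)$. For small $\gamma$, the map

$$\mathbf t\mapsto\mathcal B^{-1}\big(\mathbf f-\Lambda(\mathbf t)+\mathcal B\mathbf t\big)$$

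sends the closed ball of radius $2\|\mathcal B^{-1}\mathbf f\|$ about $0$ into itself. Brouwer's theorem gives a solution of $\Lambda(\mathbf t)=\mathbf f$ with $\mathbf t=\mathcal B^{-1}\mathbf f+o(\gamma)$.

For this solution take $F=cP(\cdot+b)$ and $u^k=\mu^k+\beta A\Delta x^k$. Then (3.1d) and the first condition in (3.7) hold for all $k$. With $\mu^\circ=c\nabla P_\sigma(\zeta^\circ)$, the definition of $R$ gives

$$A^T(u^k+\tilde z^k)+\alpha\Delta x^k+\tilde x^k=A^T\mu^\circ-Sx^k+\hat\epsilon^k,\qquad\hat\epsilon^k=\gamma\epsilon^k+o(\gamma).$$

By (3.23), $\|\hat\epsilon^k\|\le\lambda\gamma\delta_k$ for small $\gamma$.

Let $\chi$ be a fixed semialgebraic $C^2$ function on $\mathbb R^m$ that equals $1$ near $0$ and vanishes outside the unit ball. Define

$$H(w)=-\langle A^T\mu^\circ,w\rangle+\frac\lambda2\|w\|^2+\frac{\chi(w)}2\langle(S-\lambda I)w,w\rangle-\sum_{k=1}^n\langle\hat\epsilon^k,w-x^k\rangle\,\chi\Big(\frac{2(w-x^k)}{\gamma\delta_k}\Big).$$

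The terms of the sum are supported in balls with disjoint interiors. Hence $\|\nabla^2H\|\le C_\chi\lambda$, where $C_\chi$ depends only on $\chi$. We choose $\lambda$ at the outset so that $C_\chi\lambda\le\min\{l_H,\alpha/2\}$.

For small $\gamma$ we have $\nabla H(x^k)=-A^T\mu^\circ+Sx^k-\hat\epsilon^k$, which is the second condition in (3.7). Take $G(y)=\|y\|^2$ and $y^k=0$. All three subproblems are strongly convex, so their optimality conditions determine the iterates. The function $\Phi$ is finite at the origin. It is level-bounded because $F$ has an affine minorant and $H$ grows quadratically.

Thus Assumption A holds, and $(x^k,0,z^k,u^k)$ is a periodic run of Algorithm 3.1 in which $x^k$ takes $n\ge3$ distinct values. So (c) fails. ∎

## 4 Examples

We test the criterion analytically on three families.

**Example 4.1** (The classical cases) If $P=0$, then $\kappa(P,A)=0$ for every $A$. This is the problem class of [8].

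If $A$ is surjective, with pseudoinverse $A^\dagger$, then

$$X_c(w,b)=\operatorname{prox}_{ch}(w+A^\dagger b)-A^\dagger b.$$

Since $I-\operatorname{prox}_{ch}$ is nonexpansive, $\kappa(P,A)\le\|A^\dagger\|$ for every $P$.

**Example 4.2** (Beyond subtransversality) Let $P(z)=\sum_jP_j(z_j)$ over disjoint blocks of coordinates. Suppose that each $P_j$ is either a positive multiple of $\|\cdot\|^{s_j}$ with $s_j>1$, or a proper lsc convex function of one variable. We show that $\kappa(P,A)<\infty$ for every $A$, by adapting Stewart's compactness argument for scaled projections [9].

By Lemma 2.1(iii), we may replace the one-variable terms by their Moreau envelopes, provided that the resulting bound does not depend on those terms. Then $P$ is differentiable, and there is $\delta>0$, depending only on the exponents, such that

$$\langle\nabla P_j(a)-\nabla P_j(a'),a-a'\rangle\ge\delta\,\|\nabla P_j(a)-\nabla P_j(a')\|\,\|a-a'\| .$$

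In one variable this holds with $\delta=1$. For $\|\cdot\|^s$, the Hessian away from $0$ has condition number at most $\max\{s-1,1/(s-1)\}$. So does its average over a segment avoiding $0$, and the remaining segments follow by continuity.

Let $d=X_c(w,b)-X_c(w,b')$ and $\zeta=Ad+b-b'$. Let $\nu$ be the corresponding difference of the values of $c\nabla P$. Then

$$d+A^T\nu=0,\qquad\langle\nu_j,\zeta_j\rangle\ge\delta\|\nu_j\|\|\zeta_j\| .$$

Suppose that these relations did not bound $\|d\|/\|b-b'\|$. After scaling, we would have a sequence with $d\to\bar d$, $\|\bar d\|=1$ and $\zeta\to A\bar d$. Eventually $\langle\nu_j,(A\bar d)_j\rangle\ge0$ for all $j$. This gives the contradiction $0=\langle d,\bar d\rangle+\langle\nu,A\bar d\rangle>0$.

The family covers the SCAD penalty, which is a multiple of the $\ell_1$ norm plus a function with Lipschitz gradient. That penalty appears in [8, Example 4.2], although it is not differentiable.

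The family also shows that (2.2) is strictly weaker than (1.2). Take $A=(1,1)^T$, $F(z)=P(z)=|z_1|^{3/2}+|z_2|^{3/2}$, $H=0$ and $G(y)=\|y\|^2$. The origin is the only KKT point. For $x=0$ and $z=(t,-t)$ with $t>0$, we have $\mu=\frac32\sqrt t\,(1,-1)$. Every $\mu'\in\partial P(Ax')$ has equal entries. So the left side of (1.2) is at least $\sqrt t$, while $\|Ax-z\|=\sqrt2\,t$.

**Example 4.3** (The Euclidean norm) Let $P=\|\cdot\|$, and let $A$ be neither zero nor surjective. Take a unit eigenvector $e$ of $A^TA$ with $a=\|Ae\|>0$, and a unit vector $b$ orthogonal to $\operatorname{range}A$. For $w=cae$ we have $X_c(w,0)=0$ and $X_c(w,b)=te$, where $t>0$ solves

$$\frac tc=a\Big(1-\frac{at}{\sqrt{1+a^2t^2}}\Big).$$

As $c\to\infty$, we have $t\to\infty$. Hence $\kappa(P,A)=\infty$.

Here the weight can be removed. Dividing a cycle from Theorem 3.4 by $c$ gives a cycle for weight $1$, offset $b/c$ and the function $c^{-2}H(c\,\cdot)$, which has the same smoothness constant as $H$. So for every choice of parameters and every $l_H>0$, DR-IADM cycles on some level-bounded problem

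$$\min_{x,y}\ \|Ax+b\|+\|y\|^2+H(x)$$

in which $\nabla H$ is $l_H$-Lipschitz. By Example 4.2, uniform parameters exist once the norm is raised to any power $s>1$.

## 5 Conclusion

For level-bounded problems, a primal error bound can replace the smoothness of $F$ in the analysis of DR-IADM. Together with a relative interior condition and the KŁ property, it gives convergence of the whole sequence for suitable fixed parameters. Its version that is uniform in the weight and offset of the convex term is also necessary for such uniform parameters to exist. We do not claim that the local bound is necessary for an individual problem, and a criterion at that level remains to be found.

## References

1. Attouch, H., Bolte, J., Redont, P., Soubeyran, A.: Proximal alternating minimization and projection methods for nonconvex problems: an approach based on the Kurdyka–Łojasiewicz inequality. Math. Oper. Res. **35**, 438–457 (2010)
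2. Bolte, J., Sabach, S., Teboulle, M.: Proximal alternating linearized minimization for nonconvex and nonsmooth problems. Math. Program. **146**, 459–494 (2014)
3. Boţ, R.I., Csetnek, E.R., Nguyen, D.K.: A proximal minimization algorithm for structured nonconvex and nonsmooth problems. SIAM J. Optim. **29**, 1300–1328 (2019)
4. Boţ, R.I., Nguyen, D.K.: The proximal alternating direction method of multipliers in the nonconvex setting: convergence analysis and rates. Math. Oper. Res. **45**, 682–712 (2020)
5. He, B., Yuan, X.: On non-ergodic convergence rate of Douglas–Rachford alternating direction method of multipliers. Numer. Math. **130**, 567–577 (2015)
6. Li, G., Pong, T.K.: Global convergence of splitting methods for nonconvex composite optimization. SIAM J. Optim. **25**, 2434–2460 (2015)
7. Lin, H., Yang, J., Chen, S., Ma, S.: Fixed-parameter ADMM for nonconvex nonsmooth optimization (2026). arXiv:2612.33172
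8. Liu, Y., Wang, L., Dang, Y.: A modified inertial proximal alternating direction method of multipliers with dual-relaxed term for structured nonconvex and nonsmooth problem. J. Inequal. Appl. **2024**, 117 (2024)
9. Stewart, G.W.: On scaled projections and pseudoinverses. Linear Algebra Appl. **112**, 189–193 (1989)
10. Tao, M.: Whole-sequence convergence of variable-smoothing full-splitting methods via a lifted Kurdyka–Łojasiewicz framework (2026). arXiv:2609.28306
11. Wang, Y., Yin, W., Zeng, J.: Global convergence of ADMM in nonconvex nonsmooth optimization. J. Sci. Comput. **78**, 29–63 (2019)
12. Xie, X., Yang, L., Li, Q.: Local convergence analysis of ADMM for nonconvex composite optimization (2026). arXiv:2603.20751
13. Zhang, J., Luo, Z.-Q.: A proximal alternating direction method of multiplier for linearly constrained nonconvex minimization. SIAM J. Optim. **30**, 2272–2302 (2020)
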